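# On Re-Balancing Self-Interested Drivers for Batches of Conditionally I.I.D. Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where a ride-sourcing company should steer self-interested drivers when many requests compete for them. Sadeghi and Smith proposed two controls, sharing information and paying for relocation, to reduce the wait of the next request. We instead minimize the expected cost of optimally matching a whole batch of requests to distinct drivers, with a fixed penalty for each lost request. Travel times form an arbitrary metric. Requests are i.i.d. given a hidden state, which covers Poisson arrivals with random, correlated rates. We prove that every fractional assignment of drivers to locations can be rounded, without knowing the demand, so that each driver keeps her location probabilities and the expected cost grows by at most an absolute constant factor. When the demand states are listed explicitly, this gives randomized polynomial-time constant-factor approximations for both controls. The constant is large and has not been optimized.

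## I. Introduction

Ride-sourcing companies compete on how quickly a car arrives, yet the drivers decide where the idle cars wait. Sadeghi and Smith [1] proposed two ways to influence that decision: show selected drivers where the other cars are, or pay them to move. They measure a configuration by the expected distance from the next request to the nearest driver.

That measure ignores that a driver who takes one customer cannot take another. Consider four drivers, three downtown vertices at mutual distance $\varepsilon$, and an airport at distance $1$ from them. Half of the demand is at the airport and the rest is spread evenly downtown. The best configuration for one request has a driver at each vertex. For two independent requests it costs at least $1/4$, whereas two drivers at the airport and two downtown cost at most $2\varepsilon$. Thus an exact solution of the one-request problem can be arbitrarily bad. We ask whether the two controls can be optimized for a batch of any size.

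*Related Work:* Fluid models of mobility-on-demand systems account for busy vehicles, but treat the fleet as divisible and centrally controlled [2]. For indivisible vehicles in a general metric, constant factors are known at the two extremes of the batch size.

With one request, free placement of $m$ vehicles is the $k$-median problem with $k=m$. A recent preprint [3] matches its $1+2/e$ hardness bound [4] up to an arbitrary $\varepsilon$. Metric relocation costs admit a $(3+\varepsilon)$-approximation [5]. Driver-specific options and costs lead to matroid median, with ratios $8$ [6] and, without opening costs, $7.081$ [7]. Etesami [8] obtains $1+2e$ for the related data placement problem. In all of these, a facility serves any number of clients.

With exactly $m$ i.i.d. requests and free placement, Caragiannis et al. [9] give a $2$-approximation by sampling the positions from the demand. This is the closest earlier work. Its argument uses the triangle inequality for perfect matchings, so it needs equally many requests and vehicles. For general batch sizes, tree embeddings [10] give a factor logarithmic in the number of locations. We know of no earlier bound that is constant over all batch sizes, even for centrally controlled vehicles. Recent constant-competitive algorithms for stochastic online matching [11], [12] take the vehicle positions as given.

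We use several known tools: demand consolidation [13], rounding that preserves the counts of a laminar family [14]–[16], importance sampling in the style of [17], and fractional VCG payments [18]. The new ingredients are the choice of the laminar family and its analysis. Rounding errors are charged either to idle supply or to costs that random demand already imposes on the fractional solution.

*Contributions:* There are three results, all for conditionally i.i.d. demand and optimal matching within the batch. First, we prove that a fractional fleet can be rounded with a constant loss, simultaneously for all such demands (Theorem III.3). Second, for explicitly listed demand, we derive constant-factor algorithms for sharing information and for pay-to-control (Corollary III.8 and Theorem IV.1). Third, when the drivers' profits are private, we obtain the same bound on driver losses plus waiting cost with a mechanism that is truthful in expectation (Theorem IV.2).

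Section II gives the model. Section III treats information sharing and proves the rounding theorem. Section IV treats payments.

## II. Problem Formulation

There are $m\ge1$ drivers and a set $V$ of $N\ge 2$ locations with a metric $c$. A lost request costs $\Delta>0$. We assume $c\le\Delta$, since replacing $c$ by $\min\{c,\Delta\}$ does not change the matching cost below. A lost request is represented as assigned to a symbol $\bot\notin V$ with $c(u,\bot)=\Delta$.

We write $B(u,\rho)$ for the closed ball in $V$, and $y(A)=\sum_{v\in A}y(v)$. The notation $X\lesssim Y$ means that $X$ is at most an absolute constant times $Y$.

A *batch* is a vector $R\in\mathbb Z_+^V$ of request counts. Demand is *conditionally i.i.d.* if a pair $(n,\mu)$ is drawn from some distribution with $\mathbb E n<\infty$, and then $n$ locations are drawn independently from $\mu$. The independent Poisson arrivals of [1], collected over a time window, have this form. So do Poisson arrivals whose rate vector is itself random.

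The demand is *explicit* if it is given as a finite list of states with their probabilities. Each state is either a pair $(n,\mu)$ or a vector of Poisson means. Running times may depend polynomially on the expected batch size of each state, and operations on probabilities have unit cost.

*Drivers' objective:* Driver $i$ has a perceived profit $U_i(v)$ for waiting at $v$, net of the cost of driving there. It may depend on the information shown to her and is otherwise arbitrary. Without payment, she chooses a location maximizing $U_i$.

*Global objective:* A *supply* is a vector $y\in\mathbb R_+^V$ with $y(V)=m$. Define

$$
M(y,R)=\min_{x\ge0}\Big\{\sum_{u\in V}\sum_{v\in V\cup\{\bot\}}c(u,v)x_{uv}\ :\ \sum_v x_{uv}=R(u),\ \ \sum_u x_{uv}\le y(v)\ \ (v\in V)\Big\}.
$$

We identify a configuration $Q'=(q'_1,\dots,q'_m)$ with its integer supply. Then $M(Q',R)$ is the cost of an optimal matching in which each driver serves at most one request. The company minimizes

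$$D(Q')=\mathbb E_R\,M(Q',R).$$

For one request and $\Delta$ at least the diameter, this is the objective of [1]. We define $D(y)$ in the same way for fractional $y$.

Linear programming duality gives

$$
M(y,R)=\max\{\langle\varphi,R-y\rangle:\ \varphi:V\to[0,\Delta]\text{ is 1-Lipschitz}\}. \tag{1}
$$

Indeed, given dual prices $\gamma_v\ge0$ for the supply constraints, both sets of dual variables can be replaced by $\varphi(u)=\min\{\Delta,\min_v(\gamma_v+c(u,v))\}$ without loss.

## III. Control by Sharing Information

As in [1], the company knows how each driver responds to each available message. Let $F_i\subseteq V$ be the nonempty set of locations to which messages can lead driver $i$. In [1] there are two messages, full information and none. We allow any number.

**Problem III.1.** Given $F_1,\dots,F_m$, choose $q'_i\in F_i$ for every $i$ to minimize $D(Q')$.

### A. Hardness

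With one request, the problem is NP-hard even for two messages [1]. With one request and $F_1=\dots=F_m$, it is $k$-median with specified candidate facilities. It is therefore NP-hard to approximate within any factor below $1+2/e$ [4], and a constant factor is the best possible order.

### B. Linear-Program Rounding Algorithm

A *fractional assignment* is a matrix $\xi\ge0$ with $\sum_v\xi_{iv}=1$ for every driver $i$. Its supply is $y(v)=\sum_i\xi_{iv}$. To optimize over $\xi$, we need a short description of $D$. Plain sampling does not suffice, because rare batches may account for most of the cost.

**Lemma III.2.** *For explicit demand, one can sample batches $R_1,\dots,R_s$ and weights $\omega_j>0$, in time polynomial in the input and $\log(1/\delta)$, with the following property. There is a constant $\kappa\ge0$ such that, with probability at least $1-\delta$, the function $\hat D(y)=\kappa+\sum_j\omega_jM(y,R_j)$ satisfies*

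$$\tfrac12D(y)\le\hat D(y)\le\tfrac32D(y)\quad\text{for every supply }y. \tag{2}$$

*Proof.* Let $\tilde R(u)=\min\{R(u),m\}$. The difference $M(y,R)-M(y,\tilde R)=\Delta\sum_u(R(u)-m)^+$ does not depend on $y$. Let $\kappa$ be its mean. It suffices to approximate $\tilde D=D-\kappa$.

Let $\mathcal A$ consist of all connected components of the threshold graphs $\{uv:c(u,v)\le\theta\}$, $\theta\ge0$. This family is laminar and has at most $2N$ sets. Put $g_A=c(A,V\setminus A)$ for $A\ne V$, and $g_V=\Delta$. Then

$$
\max_{A\in\mathcal A}g_A(\tilde R(A)-y(A))^+\le M(y,\tilde R)\le N\sum_{A\in\mathcal A}g_A(\tilde R(A)-y(A))^+. \tag{3}
$$

The lower bound holds because excess requests must leave $A$. For the upper bound, match as much as possible inside each set, from the bottom up. The excess of $A$ passes to its parent, whose diameter is at most $Ng_A$, and the excess of $V$ is lost.

Consider the $J\le2N(mN+1)$ events $\{\tilde R(A)=t\}$, $A\in\mathcal A$, that have positive probability. Their probabilities can be computed, and $\tilde R$ can be sampled conditionally on them, by dynamic programming over the vertices. The program tracks the capped count in $A$ and, for a state $(n,\mu)$, the number of requests placed so far.

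Choose one of these events uniformly and sample $\tilde R$ conditionally on it. Relative to the true law, the sample has density

$$\zeta(\tilde R)=\frac1J\sum_{E\ni\tilde R}\frac1{\Pr(E)}>0.$$

Hence $M(y,\tilde R)/\zeta(\tilde R)$ has mean $\tilde D(y)$. For each $A$, the event $E=\{\tilde R(A)=t\}$ containing the sample satisfies $1/\zeta\le J\Pr(E)$. By the left side of (3), it also satisfies $\Pr(E)\,g_A(t-y(A))^+\le\tilde D(y)$. By the right side, the estimator is therefore at most $2N^2J\tilde D(y)$.

The polytope in (1) has at most $(N^2+N)^N$ vertices, and $\tilde R$ has at most $(m+1)^N$ values. Cut the simplex of supplies by the hyperplanes $\langle\varphi-\varphi',\tilde R-y\rangle=0$, over all distinct vertices $\varphi,\varphi'$ and all $\tilde R$. Every $M(\cdot,\tilde R)$ is affine on each region, so it suffices to be accurate at the vertices of the regions. There are $\exp(O(N^2\log(mN)))$ of these. By Hoeffding's inequality and a union bound, polynomially many samples give relative error at most $1/3$ at all of them, with probability at least $1-\delta$. Rounding the weights to rationals with relative error at most $1/10$ gives (2). ∎

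Minimizing $\hat D(y)$ over fractional assignments is a linear program, with one copy of $x$ for each sampled batch. The main result shows how to round its solution.

**Theorem III.3.** *There is an absolute constant $\alpha\ge1$ and a randomized polynomial-time algorithm with the following property. Given only $c$, $\Delta$ and a fractional assignment $\xi$ with supply $y$, it outputs a configuration $Q'$ such that*

1. $\Pr(q'_i=v)=\xi_{iv}$ *for all $i$ and $v$, and*
2. $\mathbb E\,D(Q')\le\alpha D(y)$ *for every conditionally i.i.d. demand.*

The algorithm has three steps.

*Step 1: anchors.* Let $r(v)$ be the least radius with $y(B(v,r(v)))\ge1/2$. Scan the vertices by nondecreasing $r$. Make $v$ an *anchor* unless an earlier anchor lies within distance $1600\,r(v)$. Let $a(v)$ be a nearest anchor to $v$, and let $f(v)=c(v,a(v))$. For distinct anchors $p,q$ and every vertex $v$,

$$c(p,q)>1600\max\{r(p),r(q)\},\qquad f(v)\le1600\,r(v). \tag{4}$$

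Less than half a unit of supply is strictly closer to $u$ than $r(u)$, and $r(u)\le\Delta$. So every batch satisfies

$$\sum_uR(u)\,r(u)\le2M(y,R). \tag{5}$$

*Step 2: hierarchy.* Let $\ell_k=200^{k-L}\Delta$ for $0\le k\le L$, where $L$ is the least integer for which $\ell_0$ is smaller than every positive distance. At level $0$, each anchor is a group with itself as center.

For $k\ge1$, let $H_k$ be the graph on the centers of level $k-1$, with an edge between centers at distance at most $\ell_k$. The centers of level $k$ are a maximal set of vertices of $H_k$ that are pairwise at least $47$ hops apart. Vertices in different components count as infinitely far apart. Each group of level $k-1$ joins the new center nearest in hops to its own center. This defines the groups of level $k$.

The *cell* of a level-$k$ group $P$ is $\{v:a(v)\in P,\ f(v)\le\ell_k\}$. There is one cell at level $L$, namely $V$, and it is the root of a tree. The children of a level-$k$ cell $A$, for $k\ge1$, are the cells of the $t(A)$ groups merged to form it. The rest of $A$, if nonempty, is one further child, called a *fringe*. It is a leaf of level $k-1$.

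Nodes of the same level are disjoint, and the leaves partition $V$. We write $\ell_A=\ell_k$ for a node $A$ of level $k$. A non-root cell with $t(A)\ge24$ is *wide*. Every other node, including the root and all leaves, is *isolated*.

*Step 3: rounding.* For every $i$ and $v$, send flow $\xi_{iv}$ along a separate arc from driver $i$ to the leaf containing $v$. Send flow $y(A)$ from each non-root node $A$ to its parent. Each driver emits one unit and the root absorbs $m$ units.

If some arc is fractional, the fractional arcs contain an undirected cycle. Push flow around it until an arc becomes integral, choosing the direction at random so that the expected change is zero. Repeat until the flow is integral, and read off $Q'$.

This gives property 1. Moreover, the supply $S$ of $Q'$ satisfies

$$S(A)\in\{\lfloor y(A)\rfloor,\lceil y(A)\rceil\},\qquad\mathbb E\,S(A)=y(A)\qquad\text{for every node }A. \tag{6}$$

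### C. Analysis of the Rounding

We begin with the geometry. A set *separates* two points if it contains exactly one of them.

**Lemma III.4.**

(a) *A level-$k$ cell has diameter at most $100\ell_k$. If $p$ is its center, it contains $B(p,\ell_k/4)$.*

(b) *If an isolated node $A$ separates an anchor $u$ from $v\in V\cup\{\bot\}$, then $c(u,v)\ge\ell_A/4$.*

(c) *If a level-$k$ cell with center $p$ has a wide parent, then $r(p)\le\ell_k/8$.*

*Proof.* In $H_k$, every vertex joins a center at most $46$ hops away. Every vertex within $23$ hops of a new center joins that center.

(a) By induction, each anchor is within $46\ell_k+47\ell_{k-1}\le47\ell_k$ of its level-$k$ center. Every point of the cell is thus within $48\ell_k$ of the center.

The ball claim is immediate for $k=0$. For $k\ge1$ and $v\in B(p,\ell_k/4)$, we have $f(v)\le\ell_k/4$ and $c(a(v),p)\le\ell_k/2$. The level-$(k-1)$ center of $a(v)$ is therefore within $\ell_k/2+47\ell_{k-1}\le\ell_k$ of $p$, so it joins $p$.

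(b) The claim is immediate if $v=\bot$, which covers the root, or if $A$ is a level-$0$ cell. A fringe contains no anchor, so in that case $v\in A$ and $c(u,v)\ge f(v)>\ell_A$.

It remains to treat a cell of level $k\ge1$ with $t(A)<24$. No vertex of $H_k$ is exactly $23$ hops from its center, since a shortest path to it would provide $24$ children. Its group $P$ therefore comes from a whole component of $H_k$. Anchors inside and outside $P$ are then more than $\ell_k-94\ell_{k-1}\ge\ell_k/2$ apart.

If $P$ separates $u$ and $a(v)$, then $\ell_k/2\le c(u,v)+f(v)\le2c(u,v)$. Otherwise both lie in $P$ and $v\notin A$, so $c(u,v)\ge f(v)>\ell_k$.

(c) The center $p$ has a neighbor in $H_{k+1}$. By (4), $r(p)\le\ell_{k+1}/1600=\ell_k/8$. ∎

For each batch $R$, fix an optimal solution $x$ of $M(y,R)$. Let

$$z(v)=y(v)-\sum_ux_{uv}$$

be the *idle supply*. Call a wide cell $W$ *crowded* if $z(W)<t(W)/12$. The next lemma shows that the rounding errors in the other wide cells are absorbed by idle supply.

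**Lemma III.5.** *Let $R$ be any batch supported on anchors. For every outcome $S$ of Step 3,*

$$
M(S,R)\lesssim M(y,R)+\sum_{A\text{ isolated}}\ell_A\,(R(A)-S(A))^++\sum_{W\text{ crowded}}\ell_W\,t(W).
$$

*Proof.* Let $\varphi$ attain (1) for $M(S,R)$, and put $\varphi_A=\min_{v\in A}\varphi(v)$. For a non-root node $A$, let $A^*$ be its nearest isolated proper ancestor, and set $\eta(A)=\varphi_A-\varphi_{A^*}\ge0$. For the root, set $\eta(V)=\varphi_V$. By telescoping,

$$\hat\varphi=\sum_{A\text{ isolated}}\eta(A)\mathbf 1_A$$

equals $\varphi_A$ on each leaf $A$. Thus $\hat\varphi\le\varphi$, with equality at anchors, and $M(S,R)\le\langle\hat\varphi,R-S\rangle$.

Call a wide cell $W$ *high* if $\eta(W)\ge10^4\ell_W$. A wide child of a high cell is high. Furthermore,

$$\eta(A)\lesssim\ell_A\quad\text{whenever $A$ has no high parent.} \tag{7}$$

For the root, this holds because $\varphi\le\Delta$. If $A$ has parent $P$, then Lemma III.4(a) gives $\varphi_A-\varphi_P\le100\ell_P$. Hence $\eta(A)\le100\ell_P$ if $P$ is isolated, and $\eta(A)\le(10^4+100)\ell_P$ if $P$ is wide but not high.

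Call an isolated node *low* if it has no high parent. Put $\Psi=\hat\varphi-\sum_{A\text{ low}}\eta(A)\mathbf 1_A$. Then

$$
M(S,R)\le\sum_{A\text{ low}}\eta(A)(R(A)-S(A))+\langle\Psi,R-y+z\rangle+\langle\Psi,y-S-z\rangle. \tag{8}
$$

By (7), the first term is bounded by a constant times the first sum in the lemma.

*The second term of (8).* Set $\Psi(\bot)=\hat\varphi(\bot)=0$. The term equals $\sum x_{uv}(\Psi(u)-\Psi(v))$, where $u$ ranges over anchors. We have

$$\Psi(u)-\Psi(v)\le\hat\varphi(u)-\hat\varphi(v)+\sum_{A\text{ low}:\ v\in A,\ u\notin A}\eta(A).$$

The last sum contains at most one node per level, and each has $\ell_A\le4c(u,v)$ by Lemma III.4(b). By (7), the sum is $\lesssim c(u,v)$.

If $v$ is an anchor or $\bot$, then $\hat\varphi(u)-\hat\varphi(v)\le c(u,v)$. Otherwise $v$ lies in a fringe $A$, and this difference is at most $c(u,v)+\operatorname{diam}A$, where $\operatorname{diam}A\lesssim\ell_A<c(u,v)$. The second term is therefore $\lesssim M(y,R)$.

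*The third term of (8).* Call a high cell $T$ a *top* if its parent is not high. Let $\mathcal T$ be the subtree obtained by descending from $T$ and stopping at the first isolated node on each branch. Its leaves partition $T$. Every isolated node that is not low is a leaf of exactly one such subtree. Hence $\Psi=\sum_T\Psi_T$, where

$$
\Psi_T=\sum_{A\text{ leaf of }\mathcal T}\eta(A)\mathbf 1_A=\eta(T)\mathbf 1_T+\sum_{A\in\mathcal T,\ A\ne T}(\varphi_A-\varphi_{\mathrm{parent}(A)})\mathbf 1_A.
$$

All coefficients are nonnegative. Since $y(A)-S(A)\le1$ for every node and $z\ge0$,

$$
\langle\Psi_T,y-S-z\rangle\le\eta(T)+\sum_{W\in\mathcal T\text{ wide}}100\,\ell_W(t(W)+1)-\eta(T)z(T). \tag{9}
$$

If $T$ is not crowded, then $z(T)\ge2$, so $\eta(T)\le\eta(T)z(T)/2$. If $T$ is crowded, then $\eta(T)\lesssim\ell_T$ by (7).

A wide cell that is not crowded has $t(W)+1\le24z(W)$. Cells of one level are disjoint, so such cells contribute at most

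$$2400\,z(T)\sum_{k:\ \ell_k\le\ell_T}\ell_k\le4800\,z(T)\,\ell_T\le\eta(T)z(T)/2$$

to the sum in (9). Thus (9) is at most a constant times $\sum\ell_Wt(W)$, taken over the crowded cells of $\mathcal T$. Each wide cell belongs to at most one $\mathcal T$. Summing over the tops completes the proof. ∎

It remains to pay for the crowded cells. The idea is that random demand cannot often fill two regions without sometimes overfilling one of them.

**Lemma III.6.** *Let $Z$ be binomial with $n$ trials. Let $j$ be an integer with $1\le j\le n/3$, and let $b=\lceil\sqrt j\rceil$. Then $\Pr(Z\ge j)^2\lesssim\Pr(Z\ge j+b)$.*

*Proof.* Note that $b\le j$. The claim is trivial if the success probability is $0$ or $1$. Otherwise, let $\pi_i=\Pr(Z=i)$. For $j\le i<j+b$, both $i$ and $n-i$ are at least $j$, and

$$\frac{\pi_{i-b}\pi_{i+b}}{\pi_i^2}=\theta(i)\,\theta(n-i),\qquad\theta(i)=\prod_{l=1}^b\frac{i-b+l}{i+l}.$$

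Since $j+1\ge b^2-2b+3$, we have $b/(j+1)\le2/3$ and $b^2/(j+1)\le3/2$. Also, $1-s\ge e^{-2s}$ on $[0,2/3]$. Both factors $\theta$ are therefore at least $(1-b/(j+1))^b\ge e^{-3}$.

Hence $\pi_i\le e^3\sqrt{\pi_{i-b}\pi_{i+b}}$. By Cauchy–Schwarz, $\Pr(j\le Z<j+b)\le e^3\sqrt{\Pr(Z\ge j+b)}$. It follows that $\Pr(Z\ge j)\le(1+e^3)\sqrt{\Pr(Z\ge j+b)}$. ∎

**Lemma III.7.** *If $R$ consists of $n$ i.i.d. anchors, then*

$$\mathbb E\sum_{W\text{ crowded}}\ell_W\,t(W)\lesssim\mathbb E\,M(y,R).$$

*Proof.* For $B\subseteq V$, let $\Phi(B)$ be the sum of $x_{uv}$ over the pairs that $B$ separates. Flow conservation gives

$$|y(B)-z(B)-R(B)|\le\Phi(B). \tag{10}$$

*One ball.* Fix a ball $B$ with $Y=y(B)\ge1/2$, and put $j=\lceil Y-\sqrt Y/2\rceil\ge1$. Call $B$ *busy* if $R(B)\ge j$, and *leaky* if $\Phi(B)\ge\sqrt Y/4$. If it is neither, (10) gives

$$z(B)>\sqrt Y/4>1/6. \tag{11}$$

We have $j\ge9Y/16$. For $Y\le16/9$ this follows from $j\ge1$, and for larger $Y$ from $Y-\sqrt Y/2\ge5Y/8$. Consequently, $R(B)\ge j+\lceil\sqrt j\rceil$ implies $R(B)\ge Y+\sqrt Y/4$, which makes $B$ leaky by (10).

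Call $B$ *ordinary* if $j\le n/3$. By Lemma III.6, an ordinary ball satisfies

$$\Pr(B\text{ busy})^2\lesssim\Pr(B\text{ leaky}). \tag{12}$$

*One cell.* Let $W$ be a wide cell of level $k+1$, and let $t=t(W)\ge24$. For the center $p$ of each child cell, fix a radius $\rho_p\in[\ell_k/8,\ell_k/4]$ and put $B_p=B(p,\rho_p)$. By Lemma III.4(a) and (c), these $t$ balls are disjoint subsets of $W$, each with supply at least $1/2$.

If $W$ is crowded, (11) shows that more than half of the balls are busy or leaky. So at least $t/4$ are leaky or at least $t/4$ are busy. At most two busy balls can fail to be ordinary. In the second case, at least $t/4-2\ge t/6$ ordinary balls are therefore busy, and they form at least $t^2/48$ ordered pairs of distinct balls.

The events that two disjoint balls are busy are negatively correlated. Indeed, given the count in the first, the count in the second is binomial in the remaining trials, so it is stochastically decreasing in the first count. By Markov's inequality,

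$$
t\Pr(W\text{ crowded})\le4\sum_p\Pr(B_p\text{ leaky})+\frac{48}{t}\Big(\sum_{B_p\text{ ordinary}}\Pr(B_p\text{ busy})\Big)^2.
$$

Cauchy–Schwarz, (12) and Markov's inequality again give

$$
t\Pr(W\text{ crowded})\lesssim\sum_p\Pr(B_p\text{ leaky})\lesssim\sum_p\frac{\mathbb E\,\Phi(B_p)}{\sqrt{y(B_p)}}. \tag{13}
$$

*Choosing the radii.* A short assignment could cross ball boundaries at many levels. We choose the radii so that the denominator in (13) makes these charges summable.

Fix a level-$k$ center $p$ as above. List the numbers $c(p,q)+r(q)$, over all anchors $q$, as $e_1\le e_2\le\cdots$. Call $\rho\in[\ell_k/8,\ell_k/4]$ *admissible* if

$$|\rho-e_i|\ge\frac{\ell_k}{64i^2}\quad\text{for every }i.$$

The excluded radii have measure at most $\pi^2\ell_k/192<\ell_k/16$. The set $I_{p,k}$ of admissible radii thus has measure at least $\ell_k/16$. It does not depend on $R$.

Take $\rho\in I_{p,k}$, and put $Y=y(B(p,\rho))$ and $\nu=|\{i:e_i\le\rho\}|$. By (4), the balls $B(q,r(q))$ around the anchors are disjoint. Each has supply at least $1/2$, and at least $\nu$ of them lie in $B(p,\rho)$. Hence $\nu+1\le2Y+1\le4Y$. Applying admissibility to the indices up to $\nu+1$, and monotonicity to the rest, gives

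$$|\rho-e_i|\ge\frac{\ell_k}{1024\,Y^2}\quad\text{for every }i.$$

Put $d_{uv}=c(u,v)+r(u)$. If $B(p,\rho)$ separates an anchor $u$ from $v\in V$, then $|\rho-c(p,u)-r(u)|\le d_{uv}$. Therefore

$$Y^{-1/2}\le6\,(d_{uv}/\ell_k)^{1/4}. \tag{14}$$

*Summing over levels.* Average (13) over admissible radii, multiply by $\ell_W=200\ell_k$, and sum over the wide cells. This gives

$$
\mathbb E\sum_{W\text{ crowded}}\ell_Wt(W)\lesssim\mathbb E\sum_k\sum_p\int_{I_{p,k}}\frac{\Phi(B(p,\rho))}{\sqrt{y(B(p,\rho))}}\,d\rho, \tag{15}
$$

where $p$ ranges over the centers of level-$k$ cells with a wide parent.

Consider the coefficient of $x_{uv}$ on the right side. At a given level the balls lie in disjoint cells, so at most two centers contribute.

- If $\ell_k\le d_{uv}$, their contribution is $\lesssim\ell_k$, because each ball has supply at least $1/2$.
- If $\ell_k>d_{uv}$, then $v\ne\bot$, and for each center the separating radii have measure at most $c(u,v)$. By (14), the contribution is $\lesssim d_{uv}(d_{uv}/\ell_k)^{1/4}$.

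Both series are geometric, so the coefficient is $\lesssim d_{uv}$. By (5), $\sum x_{uv}d_{uv}\le3M(y,R)$, which proves the lemma. ∎

*Proof of Theorem III.3.* The number of levels is polynomial in the input length, and each push in Step 3 makes one more arc integral. The algorithm thus runs in polynomial time. Only property 2 remains.

The algorithm does not depend on the demand, so it suffices to treat one pair $(n,\mu)$. Let $R'$ be obtained from $R$ by moving every request from $v$ to $a(v)$. Then $R'$ consists of $n$ i.i.d. anchors. By (4) and (5), the total movement is at most $3200M(y,R)$. Hence

$$M(S,R)\le M(S,R')+3200M(y,R),\qquad M(y,R')\le3201M(y,R).$$

We may therefore assume that $R$ is supported on anchors.

For fixed $R$, the function $s\mapsto(R(A)-s)^+$ is affine between consecutive integers. By (6),

$$\mathbb E_S(R(A)-S(A))^+=(R(A)-y(A))^+\le\sum_{u\in A,\ v\notin A}x_{uv}.$$

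Multiply by $\ell_A$ and sum over the isolated nodes. By Lemma III.4(b), the coefficient of $x_{uv}$ is bounded by a geometric series with largest term at most $4c(u,v)$. The first sum in Lemma III.5 thus has expectation $\lesssim M(y,R)$ over $S$. Taking the expectation over $R$ and applying Lemma III.7 to the second sum gives $\mathbb E\,M(S,R)\lesssim\mathbb E\,M(y,R)$. ∎

**Corollary III.8.** *For explicit demand, Problem III.1 has a randomized algorithm that runs in time polynomial in the input and $\log(1/\delta)$. With probability at least $1-\delta$ over its sample, its expected cost over the rounding is at most $3\alpha$ times the optimum.*

*Proof.* Minimize $\hat D(y)$ subject to $\xi_{iv}=0$ for $v\notin F_i$, and round the solution. Property 1 gives $q'_i\in F_i$. If (2) holds and $Q^*$ is optimal, then

$$\mathbb E\,D(Q')\le\alpha D(y)\le2\alpha\hat D(y)\le2\alpha\hat D(Q^*)\le3\alpha D(Q^*).\qquad∎$$

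**Remark III.9 (Other demand).** Independence enters the rounding analysis only through Lemma III.7. For an arbitrary batch $R$, let $R^\circ$ consist of $R(V)$ draws with replacement from $R$. By (1), $M$ is convex in the batch, so

$$\mathbb E\,M(S,R)\le\mathbb E\,M(S,R^\circ)\le\alpha\,\mathbb E\,M(y,R^\circ).$$

This benchmark can exceed $M(y,R)$. We do not claim a constant approximation for arbitrary distributions of batches.

## IV. Pay to Control

Payments can bring a driver to any location. Since the rounding preserves each driver's distribution, it also preserves the expected compensation, whatever form her profit takes.

### A. Service Provider's Game

Define the *loss* of driver $i$ at $v$ by

$$w_i(v)=\max_uU_i(u)-U_i(v).$$

In the leader–follower game of [1], the company knows $U_i$ and offers a location together with a payment. The smallest payment for which driver $i$ accepts $v$ is $w_i(v)$. For a given weight $\beta\ge0$, the company therefore minimizes

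$$h(Q')=\sum_iw_i(q'_i)+\beta D(Q').$$

We do not assume that the losses satisfy a triangle inequality.

### B. Approximation Algorithm

Compute a fractional assignment $\xi^*$ minimizing

$$G(\xi)=\sum_{i,v}w_i(v)\,\xi_{iv}+2\alpha\beta\,\hat D(y), \tag{16}$$

and round it by Theorem III.3.

**Theorem IV.1.** *For explicit demand, this algorithm runs in time polynomial in the input and $\log(1/\delta)$. With probability at least $1-\delta$ over the sample, every configuration $Q^*$ satisfies*

$$\mathbb E\,h(Q')\le\sum_iw_i(q_i^*)+3\alpha\beta D(Q^*)\le3\alpha\,h(Q^*).$$

*Proof.* Assume (2), and let $y^*$ be the supply of $\xi^*$. By Theorem III.3,

$$\mathbb E\,h(Q')\le\sum_{i,v}w_i(v)\xi^*_{iv}+\alpha\beta D(y^*)\le G(\xi^*)\le\sum_iw_i(q_i^*)+2\alpha\beta\hat D(Q^*).$$

The upper bound in (2) finishes the proof. ∎

### C. Private Profits

Suppose now that only driver $i$ knows $w_i$. Each driver reports a loss vector $\tilde w_i\ge0$ with minimum zero. The company samples $\hat D$ independently of the reports, solves (16) with the reported losses, and rounds.

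Write $G_{-i}(\xi)=G(\xi)-\langle\tilde w_i,\xi_i\rangle$, and set

$$K_i=\max_v\ \min\{G_{-i}(\xi):\xi_{iv}=1\}.$$

Neither depends on the report of driver $i$. She is paid $\tilde w_i(q'_i)+K_i-G(\xi^*)$. In expectation, this is a fractional VCG payment as in [18].

**Theorem IV.2.** *For explicit demand, this mechanism runs in time polynomial in the input and $\log(1/\delta)$. For every sample and all reports of the others, a truthful report maximizes a driver's expected payment minus loss. A truthful driver is always paid at least her loss. Under truthful reports, the bound of Theorem IV.1 holds.*

*Proof.* The payments require $mN$ further linear programs. By property 1, the expected payment minus loss of driver $i$ is

$$K_i-\big(G_{-i}(\xi^*)+\langle w_i,\xi_i^*\rangle\big).$$

A truthful report makes $\xi^*$ minimize the expression in parentheses. Under that report, placing her at a location of zero loss shows that $G(\xi^*)\le K_i$. Her payment is therefore at least $w_i(q'_i)$. When all reports are truthful, the allocation is that of Theorem IV.1. ∎

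The bound in Theorem IV.2 covers the drivers' losses and the waiting cost. It does not cover the premiums $K_i-G(\xi^*)$.

## V. Conclusion

For explicit conditionally i.i.d. demand, both indirect controls admit constant-factor algorithms when each driver serves at most one request of a batch. The factor is independent of the metric, the fleet size, the batch size and the drivers' profits. In particular, treating the fleet as divisible understates the optimal cost by at most a constant factor. It remains to obtain a constant of practical size, to handle arbitrary distributions of batches, and to cover requests that must be assigned as they arrive.

## References

[1] A. Sadeghi and S. L. Smith, "On re-balancing self-interested agents in ride-sourcing transportation networks," arXiv:1909.04615, 2019.

[2] M. Pavone, S. L. Smith, E. Frazzoli, and D. Rus, "Robotic load balancing for mobility-on-demand systems," *Int. J. Robotics Research*, 2012.

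[3] OpenAI, "The approximation threshold for metric k-median," preprint, github.com/openai/math, 2026.

[4] K. Jain, M. Mahdian, and A. Saberi, "A new greedy approach for facility location problems," *STOC*, 2002.

[5] S. Ahmadian, Z. Friggstad, and C. Swamy, "Local-search based approximation algorithms for mobile facility location problems," *SODA*, 2013.

[6] C. Swamy, "Improved approximation algorithms for matroid and knapsack median problems and applications," *ACM Trans. Algorithms*, 2016.

[7] R. Krishnaswamy, S. Li, and S. Sandeep, "Constant approximation for k-median and k-means with outliers via iterative rounding," *STOC*, 2018.

[8] S. R. Etesami, "An improved (1+2e)-approximation algorithm for metric data placement," arXiv:2611.13224, 2026.

[9] I. Caragiannis, K. Kollias, M. Roghani, A. Schild, and A. K. Sinop, "The robotaxi placement problem: Minimizing expected ETA for stochastic demand," arXiv:2605.15745, 2026.

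[10] J. Fakcharoenphol, S. Rao, and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, 2004.

[11] J. Fakcharoenphol, P. Manurangsi, and P. Vajanopath, "O(1)-competitive stochastic online metric matching in general metrics," arXiv:2611.39159, 2026.

[12] C. Fan and M. Kang, "Constant competitive ratios for stochastic online metric matching," arXiv:2611.40856, 2026.

[13] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the k-median problem," *J. Computer and System Sciences*, 2002.

[14] M. Charikar and S. Li, "A dependent LP-rounding approach for the k-median problem," *ICALP*, 2012.

[15] E. Budish, Y.-K. Che, F. Kojima, and P. Milgrom, "Designing random allocation mechanisms: Theory and applications," *American Economic Review*, 2013.

[16] N. Bansal, N. Buchbinder, A. Mądry, and J. Naor, "A polylogarithmic-competitive algorithm for the k-server problem," *J. ACM*, 2015.

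[17] R. M. Karp, M. Luby, and N. Madras, "Monte-Carlo approximation algorithms for enumeration problems," *J. Algorithms*, 1989.

[18] R. Lavi and C. Swamy, "Truthful and near-optimal mechanism design via linear programming," *J. ACM*, 2011.
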